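\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RS}{\operatorname{RS}_0}
\newcommand{\Rpub}{R_0^{\mathrm{pub}}}

\title{A forbidden-submatrix theorem for\\ external information complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a total Boolean function $f$, the prior-free zero-error external
information complexity $B(f)$ and its deterministic version $Z(f)$ lie between
the logarithm of a fooling-set number and the logarithm of the least number of
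protocol leaves. Wunderlich showed that these bounds meet for every $3\times3$
matrix except the two-overlapping-rectangles function $F$ and its complement.
We prove that there is no further minimal exception of any size. The bounds
meet on all submatrices of $f$ if and only if $B=Z$ on all submatrices, and if
and only if $f$ contains neither $F$ nor $1-F$. Up to symmetries and repeated
rows and columns, these matrices are the submatrices of one infinite family and
of four sporadic matrices. We give the exact complexity of each. We also show
that the values of $2^{B(f)}$ over all total Boolean functions form a discrete
set whose eight smallest elements are $1,2,3,4,\beta,5,\beta+1,6$, where
$\beta=2^{B(F)}$.
\end{abstract}

\section{Basic notions and notation}
\label{sec:model}
Alice holds $x\in\mathcal X$, Bob holds $y\in\mathcal Y$, and both sets are
finite. We identify a function $f$ on $\mathcal X\times\mathcal Y$ with its
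matrix. Functions are total, and they are Boolean unless stated otherwise.
A protocol is \emph{correct} if, on every input, it halts almost surely with a
transcript labeled $f(x,y)$. Logarithms are binary. For the standard
communication models see \cite{KN}; our conventions for information are those
of \cite{W}.

\subsection{External information and its two combinatorial bounds}
Let $\Pi(XY)$ be the transcript of a protocol $\Pi$ on $XY\sim\mu$. The
randomized and deterministic \emph{external information complexities} are
\[
B(f)=\max_\mu\ \inf_{\Pi\text{ private-coin}} I(XY:\Pi(XY)),
\qquad
Z(f)=\max_\mu\ \min_{\Pi\text{ deterministic}} I(XY:\Pi(XY)),
\]
with $\Pi$ ranging over correct protocols. The \emph{rectangle-size bound} is
$\RS(f)=\max_\mu\min_Q\log(1/\mu(Q))$, with $Q$ ranging over monochromatic
rectangles. We write $\ell(f)$ and $D(f)$ for the least number of leaves and
the least depth of a correct deterministic protocol. The least worst-input
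expected length of a correct public-coin protocol is $\Rpub(f)$.

Two cells $(x,y)$ and $(x',y')$ are \emph{separated} if $f$ is not constant on
$\{x,x'\}\times\{y,y'\}$. Let $k(f)$ be the largest number of pairwise
separated cells. Thus $k(f)$ is the sum of the fooling-set numbers of the
output values. For any finite output alphabet,
\begin{equation}
\label{eq:chain}
\log k(f)\le\RS(f)\le B(f)\le Z(f)\le\log\ell(f);
\end{equation}
see \cite[Proposition~3.1, Lemmas~3.2 and~4.1]{W}. We call $f$ \emph{tight} if
$k(f)=\ell(f)$. All five quantities then agree.

\subsection{Reduced matrices and rows as sets}
A \emph{line} is a row or a column. Submatrices are always taken up to
permutations of rows and of columns. A matrix is \emph{reduced} if its rows are
distinct and its columns are distinct. Deleting repeated lines gives the
\emph{reduced form}. This changes none of $k,\ell,D,B,Z$, because a protocol
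for the smaller matrix can be run on representatives and separated cells have
separated representatives. Two matrices are \emph{equivalent} if one arises
from the other by permutations, transposition and complementation. These
operations also preserve all the measures above.

We regard a row as the set of columns in which it has a one, and we abbreviate
$\{1,3,4\}$ to $134$. A matrix is then a list of sets. The \emph{trace} of a
row $z$ on a set $C$ of columns is $z\cap C$. The row \emph{splits} $C$ if this
trace is neither empty nor $C$. A \emph{crossing} is a $2\times2$ permutation
submatrix. Two rows are \emph{independent} if they display all four patterns
$00,01,10,11$; independent columns are defined in the same way.

\section{Results and related work}
\label{sec:results}
Wunderlich \cite[Theorem~4.2]{W} proved that every $3\times3$ Boolean matrix is
tight, apart from the permutations of
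\[
F=\begin{pmatrix}0&1&1\\1&1&1\\1&1&0\end{pmatrix}
\]
and of $1-F$. For $F$, the last three inequalities in \eqref{eq:chain} are all
strict. We ask which new minimal exceptions appear in larger matrices. The
answer is that none do. Call a matrix \emph{$F$-free} if neither $F$ nor $1-F$
is a submatrix of it.

\begin{theorem}[The unique obstruction]
\label{thm:main}
For a total Boolean function $f$ the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $f$ is $F$-free.
\item Every submatrix of $f$ is tight.
\item $\RS(g)=B(g)$ for every submatrix $g$ of $f$.
\item $B(g)=Z(g)$ for every submatrix $g$ of $f$.
\item $Z(g)=\log\ell(g)$ for every submatrix $g$ of $f$.
\item $2^{B(g)}$ is an integer for every submatrix $g$ of $f$.
\end{enumerate}
\end{theorem}

In particular, whenever private coins lower the worst-prior external
information of a total Boolean function, that function contains $F$ or $1-F$.
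The proof rests on a complete description of the $F$-free matrices.

\begin{definition}[Staircase]
A matrix is a \emph{staircase} if its lines can be arranged in a sequence of
blocks with two properties. Each block is a single line, except that the first
and the last block may instead consist of the four lines of a crossing. If a
row and a column lie in different blocks, their entry is one exactly when the
row comes first.
\end{definition}

Every matrix with nested rows is a staircase. So is the $n\times n$ matrix
$S_n$, for $n\ge4$, obtained from the comparison function $[x\le y]$ by changing
the entries $(1,2)$ and $(n-1,n)$ to zero. Every reduced staircase is a
submatrix of some $S_n$. Staircases are closed under equivalence and under
taking submatrices. The four sporadic matrices are
\begin{align*}
E_1&=\{12,13,14,23,24,34\}, & E_2&=\{1,2,12,34,123,124\},\\
E_3&=\{1,13,23,24,134\}, & E_4&=\{123,124,345,346,156,256\}.
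\end{align*}
The first three have four columns, and $E_4$ has six.

\begin{theorem}[Structure]
\label{thm:structure}
A reduced Boolean matrix is $F$-free if and only if it is a staircase or is
equivalent to a submatrix of one of $E_1,E_2,E_3,E_4$.
\end{theorem}

\begin{theorem}[Exact value]
\label{thm:value}
Let $f$ be a reduced $F$-free Boolean matrix whose smaller dimension is $n$.
If $f$ is a square staircase other than a single crossing or $S_4$, or if $f$ is
equivalent to the $4\times4$ matrix $E_0=\{1,23,34,134\}$, then
$k(f)=\ell(f)=2n-1$. In all other cases $k(f)=\ell(f)=2n$. A protocol with at
most three messages attains $\ell(f)$.
\end{theorem}

Our last theorem concerns all total Boolean functions, whether $F$-free or not.
Let $G$ be $F$ with an all-zero row appended, and put $\beta=2^{B(F)}$.

\begin{theorem}[The smallest values]
\label{thm:spectrum}
As $f$ ranges over total Boolean functions, $2^{B(f)}$ takes only finitely many
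values in each bounded interval. Its eight smallest values are
\[
1<2<3<4<\beta<5<\beta+1<6.
\]
The value $\beta$ occurs exactly when the reduced form of $f$ is equivalent to
$F$, and $\beta+1$ occurs exactly when it is equivalent to $G$. The same
statements hold for $2^{Z(f)}$, with $2^{Z(F)}=4.82\ldots$ in place of $\beta$.
\end{theorem}

Thus $B(F)$ is the least value of $B$ that is not the logarithm of an integer.
The computer-assisted bounds of \cite[Theorem~2.1]{W} give $4.35<\beta<4.39$.

\subsection{Related literature}
The closest work is \cite{W}. It supplies the chain \eqref{eq:chain}, the
$3\times3$ case of Theorem~\ref{thm:main}, and the analysis of $F$. The value
$B(\mathsf{AND})=\log3$ was published by Braverman, Garg, Pankratov and
Weinstein \cite{BGPW}. An earlier description of an information-theoretic
property by forbidden submatrices is Kushilevitz's characterization of
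privately computable functions \cite{Kus}.

There is a one-color analogue of condition (ii). Following Lubiw \cite{Lub}, a
matrix is \emph{firm} if the fooling-set number and the rectangle cover number
of the ones agree in every submatrix. Kov\'acs \cite{Kov} constructed infinite
families of minimally non-firm matrices and left their full description open.

As a bipartite graph, $F$ is the \emph{domino}. Amilhastre, Vilarem and Janssen
\cite{AVJ} proved that the biclique cover and partition numbers of a
domino-free bipartite graph agree. To our knowledge, the firmness of
domino-free matrices is also known. These results concern rectangle covers and
partitions, which need not arise from protocols. They therefore give no matching
upper bound on $\ell$, $Z$ or $B$, and we do not use them. Excluding only one of
$F$ and $1-F$ leaves a much richer class than the one in
Theorem~\ref{thm:structure}: for example, it has unbounded clique-width
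\cite{DP}.

\subsection{Contribution and limitations}
We extend the classification in \cite{W} from order three to all sizes and
determine the initial segment of the set of values of $B$. The new arguments
are combinatorial and can be checked by hand. None of our theorems depends on
the large computer certificates of \cite{W}. We do not determine $B(F)$ itself.

The quantifier over submatrices in Theorem~\ref{thm:main} is necessary. Any
matrix with $m$ rows becomes tight, with $k=\ell=2m$, once the columns of the
$m\times m$ identity matrix and of its complement are appended. The restriction
to two output values is also necessary; see Section~\ref{sec:discussion}.

\paragraph{Repeated evaluation.}
For $F$-free $f$, the deterministic and the expected zero-error communication
costs of $t$ copies both lie in $[\,tB(f),\,tB(f)+3)$, for every $t$. It follows
that no total Boolean function has amortized zero-error communication strictly
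between $2$ and $2.02$ bits per copy.

\paragraph{Organization.}
Section~\ref{sec:local} collects the facts about $F$ and two local lemmas.
Sections~\ref{sec:small} and~\ref{sec:large} prove the structure theorem.
Section~\ref{sec:value} proves Theorems~\ref{thm:value} and~\ref{thm:main}, and
Section~\ref{sec:spectrum} proves Theorem~\ref{thm:spectrum}. Repeated
evaluation is treated in Section~\ref{sec:sum}. Appendix~\ref{app:witness}
lists separated sets for the sporadic cases.

\section{The obstruction and its local consequences}
\label{sec:local}
\subsection{Strict inequalities for the obstruction}
\begin{proposition}[Wunderlich]
\label{prop:F}
We have $k(F)=4$, $\ell(F)=5$, and
$2=\RS(F)<B(F)<Z(F)<\log5$.
\end{proposition}
\begin{proof}
The facts $k(F)=4$, $\RS(F)=2$, $\ell(F)=5$, $Z(F)=2.2690\ldots$ and
$B(F)>2.02$ are proved in \cite[Proposition~5.1, Appendices~A and~G]{W}. There
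the inequality $B(F)<Z(F)$ is deduced from a large certificate. We give a short
protocol that suffices.

Alice announces $s\in\{1,3\}$, taking $s=x$ if $x\ne2$ and choosing $s$
uniformly if $x=2$. Bob says whether $y=s$. If not, the output is one.
Otherwise Alice says whether $x=s$, and the output is zero exactly if she says
yes. Let the law $Q$ give mass $1/18$ to each of the two transcripts ending in
Alice's ``no'', and mass $2/9$ to each of the other four.

The relative entropy of the transcript law from $Q$ is $\log(9/2)$ when
$x\ne2$. It is $\frac12\log(9/4)+\frac12\log9=\log(9/2)$ when $x=2\ne y$, and
$\log(9/4)$ when $x=y=2$. Under any prior, the information cost is at most the
largest of these numbers \cite[Section~6.1]{W}. Hence
$B(F)\le\log(9/2)<2.17<Z(F)$.
\end{proof}

\subsection{Rules for three rows}
A matrix contains $F$ exactly when the traces on some three columns include the
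full set and two different pairs. It contains $1-F$ exactly when they include
the empty set and two different singletons. Since $F$ is symmetric, the same
tests apply with rows and columns exchanged.

For two rows $a,b$ we use the notation
\begin{equation}
\label{eq:cells}
U=a\setminus b,\qquad V=b\setminus a,\qquad P=a\cap b,\qquad
N=\mathcal Y\setminus(a\cup b).
\end{equation}
The rows are independent when all four sets are nonempty.

\begin{lemma}
\label{lem:three}
Let $a,b,z$ be rows of an $F$-free matrix.
\begin{enumerate}[label=\textup{(\arabic*)},nosep]
\item If $z$ meets $P$, then at most one of the following holds: $z$ meets $U$;
$z$ meets $V$; $P\not\subseteq z$.
\item If $N\not\subseteq z$, then at most one of the following holds:
$U\not\subseteq z$; $V\not\subseteq z$; $z$ meets $N$.
\end{enumerate}
In particular, a row that splits $P$ is disjoint from $U\cup V$, and a row that
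splits $N$ contains $U\cup V$.
\end{lemma}
\begin{proof}
On the rows $a,b,z$, the hypothesis of (1) gives a column with pattern $111$.
The three alternatives give columns $101$, $011$ and $110$. Any two of these
form $F$ together with $111$. Part (2) follows by complementation.
\end{proof}

\begin{lemma}[Independent rows]
\label{lem:indep}
Let $a,b$ be independent rows of an $F$-free matrix, let $z$ be a row different
from both, and let $p\in P$ and $q\in N$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $p\in z$, then $q\in z$, and $z$ is disjoint from $U$ or from $V$.
\item If $q\notin z$, then $p\notin z$, and $z$ contains $U$ or $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
The assertions about $U$ and $V$ are contained in Lemma~\ref{lem:three}.
Suppose that $p\in z$ and $q\notin z$. Then $z$ contains one of $U,V$ and is
disjoint from the other. By Lemma~\ref{lem:three} it contains $P$ and is
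disjoint from $N$. So $z$ equals $a$ or $b$, a contradiction.
\end{proof}

\section{Matrices with at most four columns}
\label{sec:small}
In this section $f$ is reduced and $F$-free, and it has at least as many rows
as columns. If it has at most two columns, it is a submatrix of $E_1$, because
$E_1$ has all four traces on $\{1,2\}$.

\begin{lemma}[Three columns]
\label{lem:3col}
If $f$ has three columns and is not a staircase, then after complementing and
relabeling columns if necessary, it is a submatrix of $E_1$ or $E_2$ and has the
three rows $1,2,3$ or the three rows $1,2,13$.
\end{lemma}
\begin{proof}
Suppose that at most one singleton and at most one pair are rows. If these are
complementary, two columns coincide. Otherwise all rows are nested and $f$ is a
staircase. We may therefore assume that $1$ and $2$ are rows, so $\emptyset$ is
not a row. Since $\{1,2,12,123\}$ is a staircase, one of $3,13,23$ is a row.
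This gives the three required rows.

If $123$ is not a row, all rows are traces of $E_1$ on $\{1,2,3\}$. If $123$ is
a row, then at most one pair is. Up to relabeling, the rows then lie in
$\{1,2,3,12,123\}$, which is the set of traces of $E_2$ on $\{1,2,3\}$.
\end{proof}

Keep the columns $3,5,1,2$ of $E_4$ and rename them $1,2,3,4$. This gives
\[
E_4'=\{1,12,23,24,34,134\}.
\]

\begin{lemma}[Four columns]
\label{lem:4col}
If $f$ has four columns and is not a staircase, then it is equivalent to a set
of rows of $E_1$, $E_2$, $E_3$ or $E_4'$.
\end{lemma}
\begin{proof}
A row $\{w\}$ has empty trace on the other three columns. Therefore:
\begin{equation}
\label{eq:single}
\text{if $\{w\}$ is a row, then at most one $i\ne w$ has $\{i\}$ or $\{i,w\}$
as a row.}
\end{equation}
It follows that at most two singletons are rows, and that a singleton row lies
in at most one pair row. If $1$ and $2$ are rows, the only possible pair rows
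are $12$ and $34$. The complementary statements hold for triples.

\emph{Constant rows.} We first show that $f$ has no constant row. By
complementation, suppose that $1234$ is a row. Then any two rows are nested or
disjoint. If $\emptyset$ is also a row, any two incomparable rows are
complementary. No further nonconstant row is comparable with both members of
such a pair, so $f$ would have only two distinct columns. Hence the rows are
nested and $f$ is a staircase.

If $\emptyset$ is not a row, use that the pair rows are disjoint. After
relabeling, all singleton and pair rows lie in $\{1,2,12,34\}$. Some triple, say
$123$, distinguishes columns $3$ and $4$. It excludes $34$ and all other
triples. So the rows lie in the staircase $\{1,2,12,123,1234\}$. Both
possibilities contradict the hypothesis.

\emph{Two singletons or two triples.} By complementation, let $1$ and $2$ be
rows. As before, we may assume that $123$ is a row. If there is no second
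triple, or if it is $124$, then $f\subseteq E_2$. Otherwise we may assume that
the second triple is $234$. Then every pair row lies in
$\{12,34\}\cap\{14,23\}=\emptyset$, and $f=\{1,2,123,234\}$.

\emph{At most one singleton and at most one triple.} If there is neither, then
$f\subseteq E_1$. Otherwise we may assume that $1$ is a row. If there is no
triple, relabel so that the only possible pair containing $1$ is $12$. Then
$f\subseteq E_4'$.

If the triple contains $1$, take it to be $134$. At most one of $12,13,14$ is a
row, and at most one of $13,14,34$ is a row. If neither $13$ nor $14$ occurs,
then $f\subseteq E_4'$. Otherwise we may assume that $13$ occurs, and then
$f\subseteq E_3$.

If the triple is $234$, at most one pair row contains $1$ and at most one
avoids $1$. Since $f$ has at least four rows and distinct columns, it is
$\{1,12,23,234\}$ up to relabeling.

Two square matrices remain, $\{1,2,123,234\}$ and $\{1,12,23,234\}$. Number the
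rows of each $2,4,3,1$ in the displayed order and transpose. The results are
$\{1,13,23,134\}$ and $\{1,13,24,134\}$, which are sets of rows of $E_3$.
\end{proof}

\section{Matrices with at least five rows and five columns}
\label{sec:large}
In the three lemmas of this section, $f$ is reduced and $F$-free and both of its
dimensions are at least five. We show that an independent pair of lines forces
$E_4$, and that the absence of such a pair forces a staircase. We often use that
every set of two or more columns is split by some row.

\subsection{An independent pair of rows}
\begin{lemma}
\label{lem:wide}
If $f$ has independent rows, then it has independent rows for which $|P|\ge2$
or $|N|\ge2$.
\end{lemma}
\begin{proof}
Suppose that every independent pair has $|P|=|N|=1$. Write $z_y$ for the entry
of row $z$ in column $y$. For an independent pair $a,b$ with $P=\{p\}$ and
$N=\{q\}$, we claim:
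\begin{equation}
\label{eq:const}
\text{a row $z$ with $z_p=z_q$ splits neither $U$ nor $V$.}
\end{equation}
By symmetry and complementation, suppose that $p,q\in z$ and that $z$ splits
$V$. By Lemma~\ref{lem:indep}(a), $z$ is disjoint from $U$. Then $b$ and $z$ are
independent and have at least two common ones. This proves \eqref{eq:const}.

Fix an independent pair $a,b$. There are at least five columns, so we may assume
$|V|\ge2$. Let $c$ split $V$. By \eqref{eq:const} and Lemma~\ref{lem:indep},
$p\notin c$ and $q\in c$. Complementing $f$ and exchanging $a$ with $b$
preserves $U$ and $V$, so we may also assume $U\not\subseteq c$. Then $b$ and
$c$ are independent, and hence $|V\cap c|=|U\setminus c|=1$. Name columns so
that $p=1$, $U\setminus c=\{2\}$, $q=3$ and $V\cap c=\{4\}$. With $U'=U\cap c$
and $V'=V\setminus c\ne\emptyset$, we have
\[
a=12\cup U',\qquad b=14\cup V',\qquad c=34\cup U'.
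\]
This configuration is symmetric under $a\leftrightarrow c$,
$1\leftrightarrow4$, $2\leftrightarrow3$.

Let $z$ be any other row. Lemma~\ref{lem:indep}, applied to the pairs $a,b$ and
$c,b$, shows that $z_1\le z_3$, that $z_4\le z_2$, and that $z$ is not constant
on $\{1,2,3,4\}$. Lemma~\ref{lem:three}, applied to the pair $a,c$, gives
\begin{equation}
\label{eq:ac}
z_1=z_4=0\ \Longrightarrow\ V'\subseteq z,
\qquad\qquad
z_2=z_3=1\ \Longrightarrow\ U'\cap z=\emptyset.
\end{equation}

Suppose $z_1=z_3$. By \eqref{eq:const}, $z$ is constant on $2\cup U'$ and on
$4\cup V'$. If also $z_2=z_4$, then \eqref{eq:const} for the pair $c,b$ makes
$z$ constant on $1\cup V'$, and hence on $\{1,2,3,4\}$. This is impossible. So
$z_2=1$ and $z_4=0$, and $z$ contains $U'$ and avoids $V'$. Now \eqref{eq:ac}
forces $z_1=1$, that is, $z=123\cup U'$. Symmetrically, $z_2=z_4$ implies
$z=234\cup U'$. In the remaining case $z_1=z_4=0$ and $z_2=z_3=1$, so
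\eqref{eq:ac} gives $z=23\cup V'$.

The first of these three candidates, together with $a$ and either of the other
two, forms $F$ on the columns $1,2,3$. By symmetry the second also excludes the
other two. Hence $f$ has at most four rows, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:E4}
If $f$ has independent rows with $|N|\ge2$, then $f$ is a submatrix of $E_4$.
\end{lemma}
\begin{proof}
Let $a,b$ be these rows and let $c$ split $N$. By Lemmas~\ref{lem:three}
and~\ref{lem:indep}, $c$ contains $U\cup V$ and avoids $P$. The columns fall
into five nonempty classes
\[
C_1=U,\qquad C_2=V,\qquad C_3=N\cap c,\qquad C_4=N\setminus c,\qquad C_5=P.
\]
Choose any \emph{transversal}, that is, one column from each class, and name its
members $1,\dots,5$. The traces of $a,b,c$ on it are $15$, $25$, $123$. These
three rows are pairwise independent. Call every other row \emph{extra}. There
are at least two extra rows.

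Let $z$ be extra. If $4\notin z$, then Lemma~\ref{lem:indep}(b) for the pairs
$a,c$ and $b,c$ gives $1,2\notin z$. This contradicts the same lemma for the
pair $a,b$. Thus $4\in z$. If $3\notin z$, then $z$ splits $N$ and has trace
$124$. If $3,5\in z$, then Lemma~\ref{lem:indep}(a) for the pairs $a,c$ and
$b,c$ gives $1,2\notin z$. So the trace of $z$ is one of
\[
124,\quad 34,\quad 345,\qquad\qquad 134,\quad 234,\quad 1234.
\]

None of the last three traces can occur together with a different trace from
this list. Indeed, every listed trace other than $1234$ contains $4$ and splits
$\{1,2,3\}$, so it forms $F$ with $1234$ and $c$. On the columns $1,3,4$, each
of $124,34,345,234$ forms $F$ with $134$ and $c$. The trace $234$ is symmetric
to $134$.

Suppose that an extra row $z$ has one of the last three traces, say $\tau$, on
some transversal. Then another extra row $z'$ also has trace $\tau$. Take a
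column on which $z$ and $z'$ differ and substitute it for the representative of
its class. On the new transversal exactly one of $z,z'$ has trace $\tau$, which
we have just excluded.

Consequently every extra row has trace $124$, $34$ or $345$ on every
transversal. Changing one representative changes at most that element of the
trace. So every extra row is either $C_1\cup C_2\cup C_4$ or of the form
$C_3\cup C_4\cup W$ with $W\subseteq C_5$. No row splits any of $C_1,\dots,C_4$,
so these four classes are singletons.

Consider two rows of the second kind, given by $W\ne W'$, and choose a column
$w$ in exactly one of $W,W'$. If some $w'$ lies in $W\cap W'$, the two rows form
$F$ with $a$ on the columns $w,w',3$. If some $w'\in C_5$ lies in neither set,
they form $1-F$ with $c$ on the columns $w,w',1$. Hence $W'=C_5\setminus W$.
All rows that split $C_5$ therefore split it in the same way, and $|C_5|\le2$.
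If $C_5=\{5,6\}$, every row of $f$ is a row of $E_4$. If $C_5=\{5\}$, the same
holds after column $6$ is deleted from $E_4$.
\end{proof}

\subsection{No independent pair of lines}
\begin{lemma}
\label{lem:stair}
If $f$ has neither independent rows nor independent columns, then $f$ is a
staircase.
\end{lemma}
\begin{proof}
We first show that incomparable rows differ in exactly two columns. Otherwise
there are rows $a,b$ and three columns on which their traces are $12$ and $3$.
Some row $c$ splits $\{1,2\}$. After complementing and renaming if necessary,
the traces of $a,b,c$ are $12$, $3$, $1$.

No row has empty trace on these columns, since $f$ is $F$-free. No row contains
$2$ without $1$, since columns $1,2$ are not independent. No row contains both
$2$ and $3$, since columns $2,3$ are not independent. Thus
\begin{equation}
\label{eq:four}
\text{every row has trace $12$, $3$, $1$ or $13$.}
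\end{equation}
This remains true if one of the three columns is replaced by another with the
same entries in $a,b,c$. The $3\times3$ matrix under consideration is symmetric
when its rows are ordered $a,c,b$. The transposed argument therefore shows that
every column either agrees on $a,b,c$ with one of the columns $1,2,3$, or lies
in $(a\cap b)\setminus c$.

There are at least five columns, so two of them are of the same one of these
four types. Let a row $d$ split these two. Each type leads to a contradiction.
\begin{itemize}[nosep]
\item The columns are $1\notin d$ and $1'\in d$. By \eqref{eq:four}, $2\notin d$
and $3\in d$. Then $c$ and $d$ are independent.
\item The columns are $2\in d$ and $2'\notin d$. Lemma~\ref{lem:three} for the
pair $b,c$ gives $1,3\in d$, contrary to \eqref{eq:four}.
\item The columns are $3\in d$ and $3'\notin d$. Applying \eqref{eq:four} with
each of them gives $2\notin d$ and $1\in d$. Then $b$ and $d$ are independent.
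\item Both columns lie in $a\cap b$. Lemma~\ref{lem:three} for the pair $a,b$
gives $1,2,3\notin d$, contrary to \eqref{eq:four}.
\end{itemize}
This proves the claim. By transposition, incomparable columns differ in exactly
two rows.

Now take a crossing with rows $a,b$ and columns $u,v$. Every other column is
constant on $\{a,b\}$. Since $a,b$ are not independent, this constant has the
same value $\alpha$ for all other columns. Similarly, all other rows have one
common value $\alpha'$ on $\{u,v\}$. If $\alpha=\alpha'$, then $F$-freeness
makes all remaining entries equal to $1-\alpha$, and $f$ has only three distinct
rows. Hence $\alpha\ne\alpha'$. Call the crossing \emph{initial} if $\alpha=1$
and \emph{final} if $\alpha=0$.

If it is initial, every other row is contained in $a\cap b$. Any other crossing
therefore avoids $a,b$, and then also $u,v$. It is final, because its rows
vanish at $u$. The complementary statement holds for a final crossing. So $f$
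has at most one crossing of each kind, and these share no line. The remaining
lines form a matrix with nested rows. Order them as a staircase, and put the
initial crossing in front and the final crossing at the end.
\end{proof}

\subsection{Proof of the structure theorem}
\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $f$ be reduced and $F$-free. If its smaller dimension is at most four,
transpose if necessary and apply Section~\ref{sec:small}. Otherwise, if it has
an independent pair of lines, Lemma~\ref{lem:wide} shows that an equivalent
matrix satisfies the hypothesis of Lemma~\ref{lem:E4}. If it has no such pair,
apply Lemma~\ref{lem:stair}.

For the converse, a copy of $F$ or $1-F$ is a crossing bordered by a row and a
column that are constant with the same value. In a staircase every crossing is
an end block, and the other rows and the other columns border it with opposite
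values. So staircases are $F$-free.

A four-column matrix without constant rows is $F$-free exactly when it and its
complement satisfy \eqref{eq:single}. This holds for $E_1$, $E_2$ and $E_3$.

Every row of $E_4$ contains one of the pairs $12,34,56$ and avoids another. So
three columns from different pairs carry no constant trace. Up to symmetry, the
other triples of columns are $\{1,2,3\}$ and $\{1,2,5\}$. Their sets of traces
are $\{123,12,1,2,3\}$ and $\{\emptyset,5,12,15,25\}$. Neither contains $F$ or
$1-F$.
\end{proof}

\section{Matching separated sets and protocols}
\label{sec:value}
If one player has $n$ possible inputs, that player can announce the input and
the other can reply with the output. This \emph{trivial protocol} has at most
$2n$ leaves. It has at most $2n-1$ leaves if one of the $n$ lines is constant.

\begin{proposition}[Staircases]
\label{prop:stair}
Theorem~\ref{thm:value} holds for staircases.
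\end{proposition}
\begin{proof}
Let a reduced staircase have $r\le2$ crossings and single lines
$v_1,\dots,v_s$, in this order. Two consecutive single lines of the same kind
would be equal, so rows and columns alternate among the $v_i$.

Select the four cells of each crossing, and for each $i<s$ the cell where $v_i$
meets $v_{i+1}$. The cells of one crossing are pairwise separated. Two selected
cells on the same line $v_i$ have different values. For any other two selected
cells, both lines of one, say $(x,y)$, lie in earlier blocks than both lines of
the other, $(x',y')$. Then $f(x,y')=1$ and $f(x',y)=0$. Hence
\[
k(f)\ge4r+\max\{s-1,0\}.
\]
If $s=0$ or $s$ is odd, the right side is $2n$, and the trivial protocol matches
it. The case $s=0$ consists of a single crossing and of $S_4$.

Let $s\ge2$ be even. Then $f$ is square and the bound is $2n-1$. If $r\le1$, one
end block is a single line. This line is constant, so a trivial protocol has at
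most $2n-1$ leaves.

Finally let $r=2$. Transposing and complementing together preserves the order of
the blocks, so we may assume that $v_1$ is a row. Bob says whether he holds the
first column of the first block, its second column, or neither. In the first two
cases Alice gives the output, which accounts for four leaves. On the remaining
columns, $v_1$ and the two rows of the first block are constantly one. Alice
either says that she holds one of these three rows, or names one of the other
$n-3$ rows and lets Bob give the output. The number of leaves is at most
$4+1+2(n-3)=2n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Assume that $f$ has $n$ columns and is not a staircase. Suppose first that $f$
is not equivalent to $E_0$. By the trivial protocol, it suffices to find $2n$
separated cells. The rows are not nested, so $f$ has a crossing. Thus $n\ge2$,
and the case $n=2$ is settled. For $n\ge3$, Lemmas~\ref{lem:3col}
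and~\ref{lem:4col} and Theorem~\ref{thm:structure} leave finitely many matrices.
Appendix~\ref{app:witness} gives $2n$ separated cells in each.

The appendix also gives seven separated cells in $E_0=\{1,23,34,134\}$. For a
matching protocol, Alice says whether her row is $23$. If it is, Bob gives the
output. On the other three rows, column $2$ is zero and columns $3$ and $4$
agree. Bob announces which of $\{1\},\{2\},\{3,4\}$ contains his column, and
Alice gives the output unless it is $\{2\}$. This protocol has $2+5=7$ leaves
and at most three messages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Submatrices of an $F$-free matrix are $F$-free. Applying Theorem~\ref{thm:value}
to their reduced forms shows that (i) implies (ii). By \eqref{eq:chain}, (ii)
implies (iii)--(vi). By Proposition~\ref{prop:F}, each of (ii)--(vi) fails if
$F$ or $1-F$ is a submatrix.
\end{proof}

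\section{The smallest values of external information complexity}
\label{sec:spectrum}
The first lemma is a standard counting argument for set systems; compare
\cite{FT}. The second is the known fact that fooling-set number at most two
implies cover number at most two; see \cite{Bea}. We include both proofs.

\begin{lemma}
\label{lem:finite}
A Boolean matrix $f$ has at most $2^{k(f)-1}$ distinct rows.
\end{lemma}
\begin{proof}
This is clear if all rows are equal. Otherwise choose a nonconstant column $y$,
and let $f_i$ consist of the rows with entry $i$ in that column. A cell of
column $y$ with value $1-i$ is separated from every cell of $f_i$. Hence
$k(f_i)\le k(f)-1$ for $i=0,1$, and induction applies.
\end{proof}

Let $\widehat G=\{\emptyset,13,23,123\}$, on the four columns $1,2,3,4$. This is
$F$ bordered by a zero row and a zero column.

\begin{lemma}
\label{lem:two}
If $f$ has no three pairwise separated ones, then its reduced form is a
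submatrix of $\widehat G$.
\end{lemma}
\begin{proof}
Let $Y$ be the union of all rows. Let $a,b$ be distinct nonempty rows, say with
$b\not\subseteq a$. If some row $c$ were not contained in $a\cup b$, then ones
chosen in $a$, in $b\setminus a$ and in $c\setminus(a\cup b)$ would be pairwise
separated. Hence $a\cup b=Y$.

The sets $Y\setminus a$, for distinct nonempty rows $a$, are therefore pairwise
disjoint. Three nonempty ones would give the complement of a $3\times3$ identity
matrix, which has three separated ones. So there are sets $a,b$ such that every
row is $\emptyset$, $a$, $b$ or $a\cup b$. Classifying the columns by membership
in $a$ and $b$ gives the claim.
\end{proof}

The next lemma is a variant of the three-class identity
\cite[Proposition~6.1]{W}.

\begin{lemma}
\label{lem:G}
We have $2^{B(G)}=2^{B(F)}+1$ and $2^{Z(G)}=2^{Z(F)}+1$.
\end{lemma}
\begin{proof}
Let $h_2$ denote binary entropy. Suppose that a prior gives mass $\lambda$ to
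the cells of $F$. Alice can say whether she holds the zero row, and otherwise
the players run a protocol for $F$ chosen for the conditional prior. Thus
\[
B(G)\le\max_\lambda\bigl(h_2(\lambda)+\lambda B(F)\bigr)=\log(1+2^{B(F)}).
\]
For the reverse inequality, give mass $\lambda$ to a worst prior for $F$. Put
the remaining mass on the cell where the zero row meets the all-one column of
$F$. This cell is separated from every cell of $F$. The inputs compatible with a
transcript of a correct protocol form a monochromatic rectangle, so the
transcript reveals whether this cell is the input. By the chain rule, the cost
is at least $h_2(\lambda)+\lambda B(F)$. Maximize over $\lambda$. The same
proof applies to deterministic protocols.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
By \eqref{eq:chain} and Lemma~\ref{lem:finite}, a bound on $B(f)$ or $Z(f)$
bounds both dimensions of the reduced form. This proves the finiteness
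statement. By Theorem~\ref{thm:value}, staircases realize every positive integer
as $2^{B(f)}=2^{Z(f)}$.

Suppose that $f$ is reduced, is not tight, and has $B(f)<\log6$. Then
$k(f)\le5$, so one of the two output values has no three separated cells. After
complementing, Lemma~\ref{lem:two} makes $f$ a submatrix of $\widehat G$. By
Theorem~\ref{thm:main}, $f$ contains $F$ or $1-F$. It therefore contains the
only crossing of $\widehat G$, which has rows $13,23$ and columns $1,2$.

The four cells of this crossing, the cell in row $123$ and column $4$, and the
cell in row $\emptyset$ and column $3$ are pairwise separated. Hence
$f\ne\widehat G$. If $f$ is $3\times3$, it is equivalent to $F$. Otherwise,
since $\widehat G$ equals its transpose up to permutations, we may assume that
$f$ is $\widehat G$ with column $3$ or column $4$ deleted. Deleting column $3$
leaves five separated cells and three columns, one of them constant. That matrix
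is tight. Deleting column $4$ gives $G$.

Thus $F$ and $G$ are, up to equivalence, the only reduced matrices that are not
tight and can have $B<\log6$. The same follows for $Z$, since $B\le Z$.
Proposition~\ref{prop:F} and Lemma~\ref{lem:G} give their values and place them
in the stated order.
\end{proof}

\section{Direct-sum consequences for communication}
\label{sec:sum}
The function $f^{\times t}$ takes $t$ input pairs and returns all $t$ values of
$f$.

\begin{corollary}
\label{cor:sum}
If $f$ is a total $F$-free Boolean function, then $D(f)=\lceil B(f)\rceil$.
For every $t\ge1$,
\[
B(f^{\times t})=Z(f^{\times t})=tB(f)
\le\Rpub(f^{\times t})\le D(f^{\times t})<tB(f)+3.
\]
\end{corollary}
\begin{proof}
We may assume that $f$ is reduced and nonconstant. Put $\ell=\ell(f)=k(f)$. The
trivial protocol has depth $\lceil\log2n\rceil$. This equals
$\lceil\log\ell\rceil$, because $\ell\in\{2n-1,2n\}$ and $\ell\ge2$. No protocol
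has smaller depth.

Products of separated sets are separated, and consecutive runs of a protocol
multiply its number of leaves. So $f^{\times t}$ is tight with value $\ell^t$,
and \eqref{eq:chain} gives the two equalities. The bound $B\le\Rpub$ holds for
every function \cite[Section~8.1]{W}.

For the last inequality, run $t$ copies of the three-message protocol of
Theorem~\ref{thm:value} in parallel. Give each possible message a probability
equal to the fraction of the currently reachable leaves that remain reachable
after it. In each round, the speaker encodes the $t$ messages with a Shannon
code for the product of these distributions. The probabilities along each copy
multiply to $1/\ell$, and each round loses less than one bit to rounding.
\end{proof}

\begin{corollary}
\label{cor:gap}
Let $f$ be a total Boolean function and put
$\rho(f)=\lim_{t\to\infty}\Rpub(f^{\times t})/t$. If $\rho(f)\le2.02$, then
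$\rho(f)\in\{0,1,\log3,2\}$.
\end{corollary}
\begin{proof}
The limit exists by subadditivity. By \cite[Corollary~8.2]{W},
$\Rpub(F^{\times t})>2.021\,t$ for all $t$. So $f$ is $F$-free, and
Corollary~\ref{cor:sum} gives $\rho(f)=\log k(f)$.
\end{proof}

\section{Discussion and open problem}
\label{sec:discussion}
Among total Boolean functions, every strict inequality in \eqref{eq:chain} is
accompanied by a copy of $F$ or $1-F$. Such copies are hard to avoid: by
Theorem~\ref{thm:structure}, a reduced matrix with more than six rows or more
than six columns contains one unless it is a staircase.

With three output values, other obstructions to tightness appear. The matrix
\[
\begin{pmatrix}1&1&0\\0&2&0\\0&1&1\end{pmatrix}
\]
is partitioned into five monochromatic rectangles, so $k\le5$. Any first split
isolates a line with two values and leaves a remainder with four separated
cells, so $\ell\ge6$. We do not know whether the minimal non-tight matrices are
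finite in number for every fixed number of output values.

\appendix
\section{Combinatorial witnesses for the sporadic matrices}
\label{app:witness}
Each entry of Table~\ref{tab:witness} lists the rows of a square matrix and two
strings. The $i$th digit of the first string is the column of a selected one in
the $i$th row. The second string selects zeros in the same way. A dash means
that no cell is selected. The selected cells are pairwise separated. To check
this for one value, it suffices to inspect the pairs of rows that share this
value in at least two columns.

\begin{table}[htbp]
\centering\small
\caption{Separated sets for the square cases.}
\label{tab:witness}
\begin{tabular}{@{}rlllr@{}}
\toprule
No. & Rows & Ones & Zeros & Size\\
\midrule
1 & $1,2,3$ & \texttt{123} & \texttt{231} & 6\\
2 & $1,2,13$ & \texttt{123} & \texttt{312} & 6\\
\midrule
3 & $12,23,34,14$ & \texttt{1234} & \texttt{3412} & 8\\
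4 & $12,23,24,34$ & \texttt{1243} & \texttt{3412} & 8\\
5 & $1,2,34,123$ & \texttt{1243} & \texttt{2314} & 8\\
6 & $1,12,34,123$ & \texttt{1243} & \texttt{2314} & 8\\
7 & $1,23,24,134$ & \texttt{1243} & \texttt{3412} & 8\\
8 & $1,12,23,24$ & \texttt{1234} & \texttt{2341} & 8\\
9 & $1,23,24,34$ & \texttt{1243} & \texttt{2431} & 8\\
10 & $1,12,23,34$ & \texttt{1234} & \texttt{2341} & 8\\
11 & $1,23,34,134$ \quad$(E_0)$ & \texttt{123-} & \texttt{3412} & 7\\
12 & $1,13,24,134$ & \texttt{1324} & \texttt{3412} & 8\\
13 & $1,13,23,134$ & \texttt{1324} & \texttt{3412} & 8\\
\midrule
14 & $123,124,34,15,25$ & \texttt{14352} & \texttt{43521} & 10\\
15 & $123,124,345,34,15$ & \texttt{24531} & \texttt{43152} & 10\\
16 & $123,124,345,346,156,256$ & \texttt{345612} & \texttt{436521} & 12\\
\bottomrule
\end{tabular}
\end{table}

We verify that the table covers every reduced $F$-free matrix that is not a
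staircase, has $n\ge3$ columns, and has at least $n$ rows. For $n=3$,
Lemma~\ref{lem:3col} gives No.~1 or No.~2 as a submatrix.

\subsection{Four columns}
By Lemma~\ref{lem:4col}, we need only consider sets of rows of $E_1$, $E_2$,
$E_4'$ and $E_3$ whose columns are distinct.

\emph{The matrix $E_1$.} Four edges on four vertices form a cycle or a triangle
with a pendant edge. These are Nos.~3 and~4. Larger sets contain one of them.

\emph{The matrix $E_2$.} Since the columns are distinct, we may assume that $1$
and $123$ are present. Complementing and applying the column permutation
$(1\,3)(2\,4)$ exchanges the singletons with the triples and fixes $12$ and
$34$. So for four rows, the other two may be taken to be $\{2,124\}$,
$\{2,12\}$, $\{2,34\}$ or $\{12,34\}$. The first choice gives $S_4$ and the
second gives another staircase. The last two give Nos.~5 and~6. Any five rows
contain a copy of $S_4$ or of No.~6, and both have eight separated cells.

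\emph{The matrix $E_4'$.} Since columns $3$ and $4$ are distinct, we may assume
that $23$ is present. Complementing and applying $(1\,2)(3\,4)$ exchanges $1$
with $134$ and $12$ with $34$, and fixes $23$ and $24$. Consider four rows. If
$24$ is present, the other two may be taken to be $\{12,34\}$, $\{1,134\}$,
$\{1,12\}$ or $\{1,34\}$. These give Nos.~4, 7, 8 and~9. If $24$ is absent, we
may omit $134$ or $12$, which gives No.~10 or No.~11. Any five rows contain both
$23$ and $24$, or contain No.~10.

\emph{The matrix $E_3$.} The same operation exchanges $1$ with $134$ and fixes
the other three rows. Omitting $134$ gives No.~10 after columns $2$ and $3$ are
exchanged. Omitting $13$, $23$ or $24$ gives No.~7, 12 or~13, respectively. The
whole matrix contains all of these.

\subsection{Five and six columns}
Write $I$ and $J$ for the $2\times2$ identity and all-one matrices. Then
\[
E_4=\begin{pmatrix}J&I&0\\0&J&I\\I&0&J\end{pmatrix}.
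\]
Up to permutations, $E_4$ equals both its transpose and its complement, and its
symmetries act transitively on the columns. For $n=6$ the matrix is $E_4$
itself, which is No.~16.

For $n=5$ we may delete column $6$, which leaves $\{123,124,345,34,15,25\}$.
The column permutations $(1\,2)$ and $(3\,4)$ preserve this family. So does
complementation followed by $(1\,3)(2\,4)$. The orbits of rows under these
operations are $\{345,34\}$ and $\{123,124,15,25\}$. Any five rows are therefore
equivalent to No.~14 or No.~15, and the whole family contains both.

\begin{thebibliography}{BGPW13}
\bibitem[AVJ98]{AVJ}
J.~Amilhastre, M.~C. Vilarem, and P.~Janssen.
Complexity of minimum biclique cover and minimum biclique decomposition for
bipartite domino-free graphs.
\emph{Discrete Applied Mathematics}, 86:125--144, 1998.

\bibitem[Bea12]{Bea}
L.~B. Beasley.
Isolation number versus Boolean rank.
\emph{Linear Algebra and its Applications}, 436:3469--3474, 2012.

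\bibitem[BGPW13]{BGPW}
M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein.
From information to exact communication.
In \emph{Proceedings of STOC}, 2013. Full version: ECCC TR12-171.

\bibitem[DP14]{DP}
K.~K. Dabrowski and D.~Paulusma.
Classifying the clique-width of $H$-free bipartite graphs.
arXiv:1402.7060, 2014.

\bibitem[FT85]{FT}
Z.~F\"uredi and Zs.~Tuza.
Hypergraphs without a large star.
\emph{Discrete Mathematics}, 55:317--321, 1985.

\bibitem[KN97]{KN}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem[Kov22]{Kov}
R.~\'A. Kov\'acs.
On minimally non-firm binary matrices.
arXiv:2206.04089, 2022.

\bibitem[Kus92]{Kus}
E.~Kushilevitz.
Privacy and communication complexity.
\emph{SIAM Journal on Discrete Mathematics}, 5:273--284, 1992.

\bibitem[Lub90]{Lub}
A.~Lubiw.
The Boolean basis problem and how to cover some polygons by rectangles.
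\emph{SIAM Journal on Discrete Mathematics}, 3:98--115, 1990.

\bibitem[Wun26]{W}
H.~Wunderlich.
A note on exact external information complexity.
arXiv:2611.11488, 2026.
\end{thebibliography}
\end{document}
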